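# Convergence of Best-Response Power Control in Multi-Carrier CDMA Systems Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best-response multi-carrier power-control (BMP) algorithm of Meshkati, Chiang, Poor and Schwartz is studied for matched filter receivers with no limit on transmit power. This algorithm has been stated to converge whenever the underlying bits-per-Joule game has a Nash equilibrium. It is shown that the statement is false, and that no computable condition on the channel gains characterizes convergence. With fixed numbers of users and carriers, and any processing gain of at least four times the target signal-to-interference-plus-noise ratio (SINR), the algorithm can simulate a universal computer whose input is one channel gain. The game has the same unique equilibrium for every input, yet the algorithm, started from zero powers, converges if and only if the computation halts. This construction uses exact arithmetic and exactly tuned gains. For gains that tolerate perturbation, deciding convergence is still PSPACE-hard, and convergence can take $2^{\Omega(K)}$ rounds with $K$ users. Nearly matching upper bounds are given for lightly loaded networks in which no decision comes close to a tie.

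## I. Introduction

Distributed power control on a single carrier is well understood. If each user repeatedly sets its power to meet an SINR target, the powers converge whenever the targets are feasible [1]. The same holds when users also choose their base stations [2].

In [3], the authors consider a multi-carrier CDMA uplink in which each user maximizes the number of reliable bits it sends per Joule. They show that a best response is to reach a fixed SINR $\gamma^*$ on the carrier where this takes the least power. In their BMP algorithm, users make this response in turn. They give convergence arguments for two users, and for three users on two carriers, and state that the technique extends to all sizes whenever an equilibrium exists. They also recommend an iteration limit large enough to cover those cases. The general convergence statement is repeated in the survey [4].

Three questions arise. Is the general statement true? If not, can a condition on the gains identify the convergent cases? How large must the iteration limit be in those cases?

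We answer these questions for the matched filter model of [3], with unlimited power and processing gain $N\ge4\gamma^*$. The statement fails already for three users and three carriers. Our main result is that, for certain fixed numbers of users and carriers, convergence is undecidable and no computable iteration limit suffices. This holds even when the equilibrium is unique and the load is arbitrarily light. We also determine how much of the difficulty remains, at light load, when near-ties are excluded.

We are not aware of an earlier counterexample or lower bound for this algorithm. In [5], convergence is examined for two users and two carriers in an interference channel, and in [6] a hierarchical two-user game is solved. In [7], the authors note that the single-channel theory does not carry over to several channels, and propose a different, convergent rule. In [8], iterative waterfilling is shown to cycle on an interference channel with a unique equilibrium. Exponentially long improvement paths in general congestion games are established in [9].

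Turing completeness is known for piecewise affine maps [10], influence systems [11] and replicator dynamics [12]. The closest of these is [11], where a computation is carried by ratios of shrinking quantities. Our counters use the same principle. The use of greedy choices as logic gates is related to the link between greedy matching and comparator circuits [13].

Two features of the present problem call for a new construction. First, all users on a carrier are coupled through the same positive coefficient, and only the gains can be designed. Second, when the computation halts, every user in the network must come to rest.

Section II describes the algorithm and gives the small counterexample. Section III builds logic gates and counters, and Section IV proves the main result. Section V treats decisions made with a margin, and Section VI concludes. Two parts of the main proof are in the appendices.

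## II. The Power Control Game and the BMP Algorithm

There are $K$ users and $D$ carriers. User $k$ has gain $h_{k\ell}>0$ and power $p_{k\ell}\ge0$ on carrier $\ell$, where its SINR is

$$\gamma_{k\ell}=\frac{p_{k\ell}h_{k\ell}}{\sigma^2+\frac1N\sum_{j\ne k}p_{j\ell}h_{j\ell}}.$$

Its utility is proportional to $\sum_\ell f(\gamma_{k\ell})/\sum_\ell p_{k\ell}$, and $\gamma^*$ is the unique maximizer of $f(\gamma)/\gamma$. As in the simulations of [3], there is no power limit. Throughout, let

$$\beta=\frac{\gamma^*}{N}\le\frac14,\qquad y_{k\ell}=\frac{(1-\beta)p_{k\ell}h_{k\ell}}{\gamma^*\sigma^2},\qquad J_{k\ell}=1-\beta+\beta\sum_{j\ne k}y_{j\ell}. \tag{1}$$

Then $\gamma_{k\ell}=\gamma^*$ exactly when $y_{k\ell}=J_{k\ell}$. The power this requires is proportional to $J_{k\ell}/h_{k\ell}$, which we call the *cost* of the carrier. By [3, Proposition 1] and the equality case of its proof, a best response achieves $\gamma^*$ on a nonempty set of cheapest carriers and is silent elsewhere.

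In each *round* of the BMP algorithm, the users take turns in a fixed order. At its turn, a user selects one cheapest carrier, sets $y=J$ there, and sets its other powers to zero. We always start from *silence*, meaning that all powers are zero, and impose no iteration limit. Ties may be broken arbitrarily.

A carrier is *empty*, *occupied* or *crowded* for a user if it holds zero, at least one, or at least two *other* users, respectively. In these cases,

$$J=1-\beta,\qquad J\ge1-\beta^2,\qquad J\ge(1-\beta)(1+2\beta)\ge1+\beta/2. \tag{2}$$

A user has *age* $a$ if $y=1-\beta^a$, and a carrier *offers* $a$ if $J=1-\beta^a$. An empty carrier offers 1. A carrier whose only other user has age $a$ offers $a+1$. Thus ages count the steps of a two-user power escalation.

In an equilibrium, the $m$ users of a carrier all have $y=(1-\beta)/(1-(m-1)\beta)$. This is $1-\beta$ for $m=1$, equals 1 for $m=2$, and exceeds 1 for larger $m$. Every $J$ in an equilibrium is therefore at most

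$$B=\max\Big\{\frac{1-\beta^2}{1-(m-1)\beta}:\ m=0,1,2,\dots,\ (m-1)\beta<1\Big\}>1.$$

For each user we specify a few gains, all with $1/h\le3/2$. Its remaining gains equal $1/W$, where $W=10B$. Those carriers cost at least $7.5B$, so they are not used in any equilibrium. They are not used in the runs below either, since each user always has a carrier of cost less than 2. We ignore them from now on.

**Proposition 1**: For $K=D=3$ and every $\beta\le1/4$, there are gains for which the game has a unique Nash equilibrium and the BMP algorithm does not converge from silence.

*Proof*: Let the users update in the order 1, 2, 3, and take

$$\Big(\frac1{h_{k\ell}}\Big)=\begin{pmatrix}1&W&W\\ W&\frac{1+\beta/2}{1-\beta}&\frac1{1-\beta}\\ 1&\frac{1-\beta^3}{1-\beta}&\frac{1-\beta/2}{1-\beta}\end{pmatrix}.$$

Placing user $k$ on carrier $k$ gives an equilibrium, because $1+\beta/2<1+\beta$ and $1-\beta/2<1-\beta^2$.

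In any equilibrium, user 2 uses only one carrier, since its costs on carriers 2 and 3 differ whenever both values of $J$ lie in $\{1-\beta,1\}$. User 3 therefore has an empty carrier of cost less than 1, and shares no carrier. Carrier 1 then costs it $1-\beta^2<1-\beta^3$. Hence user 3 is on carrier 3 only, and user 2 is on carrier 2.

From silence, users 1 and 2 take carriers 1 and 3. Carrier 3 now costs user 3 the amount $(1-\beta/2)(1+\beta)>1$, so user 3 never enters it and user 2 never moves. Carrier 1 offers user 3 the ages 2 and 4 alternately. Since $1-\beta^2<1-\beta^3<1-\beta^4$, user 3 alternates between carriers 1 and 2 forever. □

The oscillation of user 3 is the two-user instability found in [3]. We next use it as a clock.

## III. Logic Gates and Counters

Let round $r$ occupy the time interval $(r-1,r)$. Each user takes its turn at a fixed *offset* within every round, and the offsets define the update order. *Period* $m=0,1,\dots$ is the interval $(3m,3m+3)$.

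### A. Shuttles

The working users are called *shuttles*. A shuttle has a *departure time* $\tau\in(0,3)$, whose fractional part is its offset. It shares a *home* carrier with a stationary user, its *anchor*. It also has an ordered *list* of at most four carriers, each called a *wire* or a *register*. The last entry is a private wire, the *spare*, which we omit when writing lists.

Three auxiliary types of user start and stop the network.

- A *starter* has a target carrier and a private carrier.
- A *sleeper* holds a carrier that is the *bed* of one shuttle, and *watches* the home of another.
- Two *warmers* initialize each register. Each warmer has its own *trap* carrier, which is the target of a starter.

Put $\theta_j=1-\beta^4+j\beta^4/8$ for $0\le j\le4$. The gains are defined by the following costs.

| User | Carrier | Cost |
|---|---|---|
| anchor | home | $J$ |
| starter | target | $J$ |
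| starter | private carrier | $(1-\beta/2)J/(1-\beta)$ |
| shuttle | home | $J$ |
| shuttle | $j$th entry, if a wire | $\theta_jJ/(1-\beta)$ |
| shuttle | $j$th entry, if a register | $\theta_jJ$ |
| shuttle | bed | $(1-\beta/2)J/(1-\beta)$ |
| sleeper | bed | $\theta_1J/(1-\beta)$ |
| sleeper | watched home | $J$ |
| warmer $i=1,2$ | register | $J$ |
| warmer $i=1,2$ | trap | $(1-\beta^{7-i})J/(1-\beta^2)$ |

For $\beta\le1/4$ we have

$$1-\beta<\frac1{1+\beta}<1-\frac\beta2<\theta_1(1-\beta^2)<1-\beta^2<\theta_0<\dots<\theta_4<1-\beta^5 \tag{3}$$

and

$$\theta_{j-1}<\theta_j(1-\beta^6)\qquad(1\le j\le4). \tag{4}$$

By (2), an occupied wire or bed, and a crowded home or register, cost more than $1+\beta/4$. We call such carriers *blocked*. By (3), a starter selects its target exactly when the target is empty.

A shuttle, its anchor, the sleeper watching its home (if any) and a starter targeting its home take consecutive turns, in the following order.

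| Departure time | Order |
|---|---|
| $\tau\in(0,1)$ | starter, anchor, shuttle, sleeper |
| $\tau\in(1,2)$ | starter, shuttle, sleeper, anchor |
| $\tau\in(2,3)$ | anchor, shuttle, sleeper (no starter) |

**Lemma 1**: Suppose that the following hold up to some time. At each turn of a shuttle, its bed (if any) is occupied, and each register on its list is crowded or offers at least 6. The sleeper watching its home (if any) always finds its own bed empty. Then, up to that time, the shuttle selects the first unblocked entry of its list at the times $\tau+3m$, and selects its home at all other turns. The sleeper stays in its bed.

*Proof*: By (4), an unblocked $j$th entry has cost in $(\theta_{j-1},\theta_j]$. The spare is never blocked. Hence the shuttle selects its home when the home offers 2 or 4, and selects the first unblocked entry when the home has $J\ge1-\beta^6$.

Consider the first departure. In the first order, the shuttle finds its home crowded in round 1 and leaves. In the second order, it is offered 2 in round 1 and stays. The anchor then takes $y=(1-\beta)(1+\beta)^2>1$, so the shuttle sees $J>1$ in round 2 and leaves. In both orders the starter leaves for good at its turn in round 2. In the third order, the shuttle is offered 2, 4 and 6, and leaves in round 3.

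After any departure, the anchor updates alone and takes age 1. The shuttle is then offered 2, 4 and 6 at its next three turns, so the schedule repeats.

The sleeper updates immediately after the shuttle. It sees either a crowded home or the value $J\ge1-\beta^6$ that made the shuttle leave. Both cost more than $\theta_1$. □

### B. Boolean Functions

A *signal with stamp* $t$ is a wire written by a shuttle that departs at time $t$ modulo 3. Its value is 1 if the writer takes the wire, and 0 otherwise. The value can be read during $(t,t+1)$. Each signal is read by at most one of the following gates.

- **Copy.** A shuttle with list $(u,v)$ departs while $u$ can be read. It takes $v$ exactly when $u=1$.
- **And.** A shuttle with list $(u,u',v)$ departs while both inputs can be read. It takes $v$ exactly when $u=u'=1$.
- **Or.** Two shuttles with lists $(u,z)$ and $(u',z)$ read their inputs at times $t_1<t_2$. A third, with list $(z,v)$, departs in $(t_2,t_1+1)$. It finds $z$ occupied exactly when $u=1$ or $u'=1$.
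- **Split.** Let $u$ have stamp $t$. A shuttle with list $(u,v)$ departs at $t'\in(t,t+1)$, and one with list $(u,w)$ departs at $t''\in(t+1,t'+1)$. At time $t''$ the writer of $u$ has gone, so $u$ is occupied exactly when the first shuttle took it. Thus $v=u$ and $w=\neg u$.

Every visit to a wire begins less than two rounds after the departure time of its first writer, and lasts one round. The wire is therefore empty when it is next written. A wire read before its writer's first departure has value 0.

**Lemma 2**: Let a Boolean map $F$ be given by and/or formulas in literals, of total size $S$. Under the conditions of Lemma 1, $O(S)$ shuttles compute $F$ in every period. The inputs are signals of the preceding period with stamps in $(2.1,3)$, and are zero in period 0. The outputs have stamps in $(2.2,2.5)$.

*Proof*: During $(0.04,0.1)$, copy each input $x$ and pass it along a chain of splits. This gives one signal $\neg x$, with stamp in $(1.04,1.1)$, for each occurrence of $x$ in the formulas. Split each of these again, with departures in $(1.5,1.6)$ and $(2.1,2.2)$. Both $\neg x$ and $x$ can now be read throughout $(2.2,2.5)$. Evaluate the formulas in that interval, ending each with a copy. □

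The timing constraints are open, so the offsets can be chosen distinct and in $(0.03,0.99)$. Feeding outputs back as inputs realizes any finite automaton. Chains of copies delay a signal to any later time.

### C. Counters

A register is kept occupied by a relay of shuttles, each taking an age one higher than the last. A counter is the difference between the ages on two registers.

In each round, the starters of the traps update first, followed by warmer 1 and then warmer 2 of each register. All of these have offsets below $0.01$. Each register $R$ has the following shuttles.

| Departure time | List |
|---|---|
| 0.15 and 2.45 | $(R)$ |
| 0.55, 0.95 and 1.35 | $(c_1,R)$, $(c_2,R)$ and $(c_3,R)$, respectively |

Here $c_1,c_2,c_3$ are control signals belonging to $R$. The shuttle departing at 0.15 is the *keeper* of $R$.

A pair of registers $U,V$ has three more shuttles. The *comparator* departs at 1.74 and has both $U$ and $V$ as first entries, each at cost $\theta_1J$. The other two depart at 1.75 and 1.76, with lists $(U,w)$ and $(V)$, where $w$ is a wire. Coinciding offsets are separated by shifts of less than $0.001$.

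**Lemma 3**: Suppose that the hypotheses of Lemma 1 on beds hold, and that in each period $m\ge1$ the control signals of $R\in\{U,V\}$ are $(e_R(m),1-e_R(m),e_R(m))$. Then the hypothesis of Lemma 1 on registers holds as well. Let

$$\Delta(m)=\sum_{i=1}^m\big(e_U(i)-e_V(i)\big).$$

In period $m\ge1$, the signal $w$ is 1 if $\Delta(m)<0$ and is 0 if $\Delta(m)>0$.

*Proof*: We argue by induction over the turns, together with Lemma 1.

In rounds 1 and 2 the warmers take ages 1, 2, 3 and 4 on $R$, and every shuttle finds $R$ crowded. In round 3, warmer 1 takes age 5. Warmer 2 is offered 6 and prefers its trap, which costs $1-\beta^5$. At time 2.45 a shuttle joins $R$ with age 6. In round 4, warmer 1 is offered 7 and prefers its trap, which costs $1-\beta^6$.

When a warmer enters its trap, the starter leaves. The trap then costs less than $1/(1+\beta)$. By (3), the warmer stays there as long as $R$ is occupied.

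In each later period, $R$ is joined at the following times, up to $0.011$:

$$0.15,\ 0.95,\ 1.75,\ 2.45\quad\text{if }e_R=0,\qquad\quad 0.15,\ 0.55,\ 1.35,\ 1.75,\ 2.45\quad\text{if }e_R=1.$$

There is exactly one join near 1.75, because the comparator crowds the register it selects and one of the next two shuttles joins the other.

Every gap between consecutive joins is less than 1, and every sum of two consecutive gaps exceeds 1. A joining shuttle therefore finds only its predecessor, and a leaving shuttle finds only its successor. So $R$ is never empty for any shuttle, and each join raises the age by one.

At time 1.74 of period $m$, the age on $U$ minus the age on $V$ is $\Delta(m)$. The comparator selects the register of smaller age. The next shuttle is diverted to $w$ exactly when that register is $U$. □

The powers on both registers tend to the same limit. The counter survives in the ratio $\beta^{\Delta}$ of their distances from that limit.

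## IV. Undecidability of Convergence

A two-counter machine is a finite program that increments, decrements and tests for zero two nonnegative integers. On input $n\ge1$ these start at $(n,0)$. There is such a machine whose set of halting inputs is undecidable [14].

**Proposition 2**: For every two-counter machine $\mathcal M$ there are integers $K$ and $D$ with the following property. For every $N\ge4\gamma^*$ there are $K\times D$ gain matrices $H_1,H_2,\dots$, differing in only one entry, such that:

1. The corresponding games all have the same unique Nash equilibrium.
2. From silence, the BMP algorithm on $H_n$ converges if and only if $\mathcal M$ halts on $n$.
3. If $\mathcal M$ halts on $n$ after $T$ steps, some user changes carrier after round $T$.

If $\beta$ is rational, $H_n$ is rational and computable from $n$.

*Proof*: Take two pairs of registers, and one circuit from Lemma 2 as a controller. The controller reads its state bits, the two comparison signals (copied at time 2.4), and a *pulse* wire. It outputs its next state, the control signals for the next period, and a *halt* wire. We add three shuttles.

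- The shuttle $s_0$ departs at 1.02 and has only its spare on its list.
- The shuttle $s_1$ departs at 0.03. Its first entry is the halt wire and its second entry is its own bed. As an exception to the table, this bed costs it $\theta_2J/(1-\beta^2)$. While the sleeper is alone there, the cost is $\theta_2$, so the bed acts as an unblocked wire in Lemma 1.
- The *input shuttle* has offset 0.99 and updates just after its anchor. It has no starter and no spare. Its only entry is the pulse wire, at cost $(1-\beta^{12n-7})J/(1-\beta)$. This is the one gain that depends on $n$.

Every shuttle other than $s_0$ and the keepers is given a bed. Number these shuttles $s_1,\dots,s_M$ by increasing offset, so that $s_M$ is the input shuttle. The sleeper $z_i$ holds the bed of $s_i$ and watches the home of $s_{i-1}$. In round 1, it takes the bed before the first turn of $s_i$. By induction over the turns, Lemmas 1–3 apply until $s_1$ finds the halt wire occupied.

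The input shuttle is offered $2r$ at home in round $r$, until it first leaves in round $6n-3$. It returns one round later and repeats this cycle. The pulse is thus a signal with stamp 2.99, which the controller first reads as 1 in period $2n-1$.

In each period the controller can order a change of $-1$, 0 or 1 in either difference $\Delta_1,\Delta_2$. It can read the resulting comparison two periods later. It raises $\Delta_1$ in every period before it reads the first pulse, which gives $\Delta_1=2n-1$. It ignores later pulses, and sets $\Delta_2=-1$.

The controller then executes $\mathcal M$, representing a counter value $c$ by $\Delta=2c-1$. An increment or decrement takes two changes. A zero test is a comparison made while $\Delta$ is odd, so no tie affects it. The halt signal becomes 1 when $\mathcal M$ halts.

Until then, $s_0$ moves between its home and its spare in every period. This proves part 3, and shows that the powers do not converge if $\mathcal M$ runs forever. Appendix A shows that they converge if $\mathcal M$ halts. Part 1 is proved in Appendix B. The claim about rationality follows from the formulas for the gains. □

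**Corollary 1**: There are fixed $K$ and $D$ such that, for every rational $\beta\le1/4$, it is undecidable whether the BMP algorithm converges from silence on a given rational gain matrix. No computable function of the gains bounds the round of the last carrier change in the convergent cases. Both statements hold even among games with a unique Nash equilibrium.

*Proof*: Apply Proposition 2 to a machine with an undecidable halting set. By part 3, a computable bound on the last change would bound the running time of that machine, and so decide its halting set. □

Since $K$ does not depend on $N$, the load $K\gamma^*/N$ can be as small as desired. The result therefore covers the regime $N>(K-1)\gamma^*$ of [3], in which power control is a contraction for every fixed assignment of carriers.

## V. The Case of Decisions with a Margin

The comparators use two exactly equal gains and resolve ever smaller differences in cost. We now exclude such decisions. A run has *margin* $\varepsilon$ if, at every turn, every other carrier costs at least $1+\varepsilon$ times as much as the selected one.

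**Proposition 3**: Fix a deterministic Turing machine. Given $\beta\le1/4$ and an input on which the machine stays within a given number $m$ of tape cells, there is a network with $K,D=O(m)$, independent of $\beta$, such that:

1. The game has a unique Nash equilibrium.
2. The BMP algorithm converges from silence if and only if the machine accepts. Carrier changes then continue for at least as many rounds as the machine takes steps.
3. The run has margin $\beta^4/8$.

Parts 1 and 2 remain true if each gain is changed by a fraction of at most $\beta^4/20$. For rational $\beta$, the network is computable in polynomial time.

*Proof*: Use the network of Proposition 2 without registers and without the input shuttle. Let the state bits encode a configuration of the machine. Complement bits where necessary, so that the initial configuration is all zeros. Each cell is updated by formulas of constant size, and the halt signal tests for acceptance. The total size is $O(m)$, and parts 1 and 2 follow as before.

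For part 3, consider the possible costs. A shuttle's home costs $1-\beta^a$ with $a\ge2$, or more than 1. Its other carriers cost distinct values $\theta_j$ with $j\ge1$, or $1-\beta/2$, or $\theta_2/(1+\beta)$, or are blocked. The cheapest costs at most $\theta_4$, and is at least $\beta^4/8$ below the rest.

A sleeper always pays less than 1. It compares a home, whose cost has the same form, with a bed that costs $\theta_1$ or is blocked. A starter compares $1-\beta/2$ with either $1-\beta$ or a cost of at least $1-\beta^2$. These gaps are also at least $\beta^4/8$. An anchor pays less than 2 and has no alternative below 7.5. This proves part 3.

The stated perturbation changes each ratio of costs by a factor less than $1+\beta^4/8$. By (1), the values $y$ depend only on the carriers selected, so the sequence of selections is unchanged. Without registers, the comparisons in Appendix B have at least the same slack, so the equilibrium remains unique. □

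Under independent Rayleigh fading these networks therefore occur with positive probability, although it may be very small. The next result shows that the construction is close to the worst possible.

**Proposition 4**: Let $K\ge2$, $N\ge2K\gamma^*$, $0<\varepsilon\le1$ and $L=\lceil\log_2(8/\varepsilon)\rceil$. Suppose the run from silence has margin $\varepsilon$. If it converges, no user changes carrier after round $D^{KL}+L$. For rational data, convergence can be decided in space polynomial in $L$ and the input length.

*Proof*: Since $(K-1)\beta\le1/2$, any sequence of selections from silence keeps $y\in[0,2]$ and $J\in[3/4,2]$.

Replay the selections of the last $L$ rounds, starting from silence. After the first replayed round, the true and replayed runs have the same assignment, and their values $y$ differ by at most 2. Each further round halves this bound. In the following round, as long as the selections agree, the values $J$ differ by at most $2^{1-L}$. Corresponding costs thus differ by a factor of at most $1+\varepsilon/3$. Since $(1+\varepsilon/3)^2<1+\varepsilon$, both runs make the same selections in that round.

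The last $L$ assignments therefore determine the next one. There are at most $D^{KL}$ such windows, so they enter a cycle by round $D^{KL}+L$. The powers converge exactly when the assignment is constant on this cycle, since the update for a fixed assignment is a contraction. This can be tested by storing one window, one replay and a round counter. □

**Corollary 2**: For rational data with $N\ge2K\gamma^*$ and a promised margin given in binary, deciding convergence from silence is PSPACE-complete. For $\beta=1/(2K)$, margin $\beta^4/8$ and $D\le CK$, with $C$ a sufficiently large constant, the latest possible carrier change in a convergent run lies between rounds $2^{\Omega(K)}$ and $2^{O(K\log^2K)}$.

*Proof*: Proposition 4 gives the upper bounds. For the lower bounds, use Proposition 3 with $\beta=1/(2K)$. Apply it first to a machine for a PSPACE-complete language, and then to one that counts to $2^m$ and accepts. Intermediate values of $K$ are obtained by adding users on private carriers. □

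## VI. Conclusion

For matched filters, unlimited power and $N\ge4\gamma^*$, a unique Nash equilibrium does not guarantee that the BMP algorithm converges. In exact arithmetic, convergence is undecidable for networks of a fixed size, however light the load. At light load, requiring a margin in every decision makes the problem PSPACE-complete, and convergence can still take exponentially many rounds.

These are worst-case results. They do not conflict with the small cases or the simulations in [3]. We have not tried to minimize the size of the universal network, and we leave open whether two carriers suffice for undecidability.

## Appendix A: Proof of Convergence after Halting

Suppose that $s_1$ first finds the halt wire occupied at time $3m+0.03$. It enters its bed at cost $\theta_2$. At time $3m+1.02$, the shuttle $s_0$ leaves home as usual. The sleeper $z_1$ then finds its bed blocked and is offered 6 at that home, so it moves there. At its next turn, $s_1$ is alone in its bed at cost $\theta_2/(1+\beta)$. By (3) it stays, and $z_1$ never returns. From then on, three facts hold by induction over the turns.

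*(a) Every shuttle and sleeper pays less than 1, so none enters a blocked carrier.* A shuttle has its spare. The input shuttle instead has its home, which holds only its anchor, of finite age. A sleeper in bed is alone there and can pay $\theta_1$. A sleeper at a home is alone with the anchor, because it entered an uncrowded home and then blocked it. Both have $y<1$, so the sleeper can stay at cost less than 1.

*(b) No register loses all its users, so the warmers stay in their traps.* A shuttle that is the sole occupant of a register pays $\theta_j(1-\beta)$ to stay. By (3), this is less than the cost of its bed, its home, any wire and any occupied register.

*(c) A shuttle that finds its bed empty takes it, unless it is the sole occupant of a register. Once in bed, it stays.* Indeed, the bed costs at most $1-\beta/2$, and all the alternatives cost at least $\theta_1(1-\beta^2)$.

We now show by induction on $i$ that $s_i$ reaches its bed. Suppose $s_{i-1}$ has done so, but $s_i$ never does. Whenever $z_i$ selects the bed, the anchor of $s_{i-1}$ next updates alone. The sleeper is then offered 2 and 4, and accepts both. So whether or not $z_i$ selects the bed again, the bed is empty at two consecutive turns of $s_i$.

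By (c), $s_i$ is the sole occupant of a register $R$ at both turns. Nobody joins $R$ between them, since that user would still be there at the second turn. However, the keeper of $R$ has a turn between them, at which $R$ offers 2 and costs $\theta_1(1-\beta^2)$. This is less than the cost of its home or its spare, so the keeper joins. This is a contradiction.

Eventually every $s_i$ with $i\ge1$ is in bed, and every sleeper is at the home it watches. By (b), each register is held by its keeper. The shuttle $s_0$ stays on its spare, because its home is crowded. The assignment is now constant. The ages on the watched homes tend to infinity, and all other ages are 1. Hence the powers converge. □

## Appendix B: Proof of Existence and Uniqueness of the Equilibrium

Let $E$ be the following state:

- Each sleeper shares its watched home with the anchor, both with $y=1$. The other anchors are alone at home.
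- Each $s_i$ with $i\ge1$ is alone in its bed, and $s_0$ is on its spare.
- Each keeper is alone on its register, and each warmer is alone in its trap.
- Each starter is on its private carrier.

This is the limit found in Appendix A, and its transmit powers do not depend on $n$.

In $E$, a sleeper pays 1 and its bed is blocked. The home of $s_0$ is blocked, and every starter's target is occupied. The keepers, the warmers and the shuttles in bed have strictly cheapest carriers by (3). Hence $E$ is an equilibrium.

Now consider any equilibrium, allowing a user to transmit on several cheapest carriers. Each anchor is at home, and a user on a shared carrier has $J\ge1$. So no starter shares a carrier, and no shuttle with a spare is at home. This includes $s_0,\dots,s_{M-1}$. In particular, $s_0$ is on its spare.

If $z_i$ were not at the home it watches, the anchor would be alone there. The home would cost $z_i$ only $1-\beta^2<\theta_1$, which is impossible. So $z_i$ is there and pays 1. Its bed cannot be empty, since it would then cost $\theta_1<1$. Hence $s_i$ is in the bed, and $z_i$ is not.

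The shuttle $s_i$ pays $1-\beta/2$, or $\theta_2/(1+\beta)$ if $i=1$. On any other carrier it used, it would pay at least $\theta_1$, or $\theta_j(1-\beta)$ if alone on a register. Neither equals the cost of its bed, so it uses only the bed.

Only keepers and warmers can now be on registers. A warmer's trap costs less than 1, so no warmer shares a register. If a warmer were alone on a register, that register would cost the keeper $\theta_1(1-\beta^2)$, less than its other carriers. This is again impossible. Each warmer is therefore in its trap, each keeper is alone on its register, and each starter is on its private carrier. The equilibrium is $E$. □
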